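# Characterizing the Strength of No Superluminal Signalling: PSPACE in 1+1-Minkowski Space-time and EXP in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of no superluminal signalling (NSS) restricts signalling to a set of events only through the joint future of that set, so its content depends on the geometry of light cones. We show that this geometry determines what can be proved on the basis of NSS. We consider Bell tests with polynomially many events and an efficiently computable verdict, performed on devices that may be post-quantum and are limited by NSS alone. In 1+1-Minkowski space-time, such tests decide exactly the problems in PSPACE. In every globally hyperbolic space-time with $d>1$ spatial dimensions they decide exactly the problems in EXP, and three short worldlines suffice. In particular, with polynomially many rounds and time-ordered no-signalling conditions, two provers capture PSPACE while three capture EXP.

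The order-theoretic feature responsible is a *crown*: three points, none of whose future light cones contains the joint future of the other two. For non-degenerate conical embeddings in an arbitrary partial order, we prove that the absence of crowns is equivalent to each of two further statements. The first is that approximate NSS implies closeness to exact NSS, with a bound independent of the alphabets. The second is that every feedback of outcomes into settings which is consistent with all NSS devices is a mixture of acyclic protocols.

## 1 Introduction

Relativity forbids sending a message outside the future light cone. If the message is encoded in the correlations of several distant outcomes, it can be read only where these outcomes can be brought together. A party may therefore change the correlations of two others, at space-like separation from both, provided that its future light cone contains their joint future. This effect is known as jamming [6, 7]. The affects framework of Vilasini and Colbeck [2] formulates the resulting principle of no superluminal signalling (NSS) for general causal models in partially ordered space-times. A formulation in terms of settings and outcomes is given in [8].

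Since it refers to intersections of light cones, NSS is sensitive to geometry. In 1+1-Minkowski space-time it permits so-called affects causal loops [3]. Grothus and Vilasini [1] identified an order-theoretic property, conicality, which holds in Minkowski space-time for $d>1$ spatial dimensions and fails for $d=1$. They later proved that it excludes non-degenerate embeddings of these loops [4]. The conicality of curved space-times is studied in [5].

However, any finite configuration of events in 1+1 dimensions becomes conical after an arbitrarily small displacement. Is NSS still an essentially different principle in different dimensions once accidental alignments are removed? More generally, [1] asks which other order-theoretic properties of light cones have counterparts on the side of causal models.

In this work, we measure the strength of NSS by what it allows one to certify. An experimenter operates untrusted devices at chosen space-time points, collects the data and performs an efficient computation. Nothing is assumed about the devices except NSS. We prove that the problems which can be decided in this way are exactly those solvable in polynomial space (PSPACE) in 1+1-Minkowski space-time. In any globally hyperbolic space-time with $d>1$, they are exactly those solvable in exponential time (EXP). These classes are believed, but not known, to differ. We also establish two differences between the geometries that require no complexity assumption.

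To illustrate the mechanism, consider three simultaneous events in Minkowski space-time. If they lie on a line, the middle one may jam the outer two. Only two of the three pairs are then protected against the remaining setting, and two consistent marginals can always be combined into a joint distribution. If the events form a triangle, all three pairs are protected, and three consistent marginals need not have a joint distribution. We show that the first situation persists for arbitrarily many events in 1+1 dimensions. The second, repeated along three worldlines, is restrictive enough to enforce the correctness of an exponentially long computation.

## 2 Summary of contributions

**I. An order-theoretic property of space-time.** In Section 4 we consider *crowns*, which are absent from 1+1-Minkowski space-time and present in every globally hyperbolic space-time with $d>1$. Without crowns, the NSS constraints of a non-degenerate conical embedding have a form which we call *two-sided*. In 1+1-Minkowski space-time this holds for every embedding.

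**II. Characterizing NSS without crowns.** For two-sided embeddings, we determine exactly which non-negative tables can be completed to an NSS behaviour (Theorem 5.1 and Corollary 5.2). For non-degenerate conical embeddings, this yields two operational characterizations of crown-free space-times (Theorem 5.5). One concerns the robustness of NSS, and the other concerns causal loops in the choice of settings. The closest earlier results treat parties who act once. For two such parties, completion was proved by Ito [10] (see also [13]), and the statement about feedback corresponds to a theorem of Short and Barrett [14], who also showed that it fails for three.

**III. Correspondence between space-time geometry and computational power.** Our main result is Theorem 6.2. NSS was previously known to permit tasks that are impossible without superluminal causation [9]. In complexity theory, one-round no-signalling proofs were known to capture PSPACE with two provers [10] and EXP with polynomially many [11]. They remain in PSPACE for $O(\sqrt{\log n})$ provers and negligible error [12]. The case of two provers and many rounds was left open in [10].

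Our PSPACE bound covers that case, under the time-ordered no-signalling conditions. It also covers polynomially many events placed anywhere in 1+1-Minkowski space-time. Our EXP protocol uses three provers in place of the polynomially many of [11], and this makes the criterion in terms of crowns exact. Unlike the protocol of [11], it uses many rounds, and its honest devices are general no-signalling boxes.

## 3 Review of the affects framework

### 3.1 Affects relations, compatibility and conicality

We follow [1, 2]. A space-time is a partially ordered set $(\mathcal T,\preceq)$. If $Y$ is a set of variables or events with assigned locations, its *joint future* $\bar{\mathcal F}_s(Y)$ consists of the points that succeed or equal all these locations.

The affects relation $X\vDash Y\,|\,\mathrm{do}(Z)$ states that intervening on $X$ in addition to $Z$ can change the distribution of $Y$. It is Irred$_1$ if $s\vDash Y\,|\,\mathrm{do}(Z\cup(X\setminus s))$ for every non-empty $s\subsetneq X$. Otherwise, it implies the same relation with $X$ replaced by a strict subset [2]. NSS is expressed by the condition **compat**, which requires $\bar{\mathcal F}_s(Y\cup Z)\subseteq\bar{\mathcal F}_s(X)$ for every Irred$_1$ relation.

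The *span* of a finite set of points is the union of its minimal subsets having the same joint future. An embedding is *conical* if any two sets of occupied locations with the same joint future have the same span [1].

### 3.2 Behaviours in space-time

Let $E$ be a set of $n$ events. Each event $e$ has a setting $x_e$ and an outcome $a_e$ from finite, possibly trivial, alphabets. An *embedding* $O:E\to\mathcal T$ places both at $O(e)$. We call it *non-degenerate* if $O$ is injective.

A *behaviour* is a conditional distribution $P(a|x)$. We regard it as a causal model in which independent parentless settings influence one unobserved node, which produces all outcomes. We write $a_C$ and $x_C$ for restrictions to $C\subseteq E$.

**Definition 3.1 (Closed sets).** For $q\in\mathcal T$, let $E_q=\{e:O(e)\preceq q\}$. The *closed sets* of the embedding are $\emptyset$, $E$ and all intersections of sets $E_q$. We write $D\lessdot C$ if $D$ is a maximal proper closed subset of the closed set $C$.

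**Lemma 3.2.** *A behaviour satisfies **compat** if and only if, for every closed $C$, the marginal $P(a_C|x)$ depends on $x$ only through $x_C$.*

**Proof:** The stated property is preserved under intersections, so it suffices to consider $C=E_q$.

If it fails, the settings outside $C$ affect the outcomes in $C$, given interventions on the settings in $C$. Reducing the first argument gives an Irred$_1$ relation which violates **compat** at $q$.

If it holds, interventions outside the past of $q$ never change the distribution of variables in that past. Let $X\vDash Y\,|\,\mathrm{do}(Z)$ be Irred$_1$, let $q\in\bar{\mathcal F}_s(Y\cup Z)$, and let $s$ be the part of $X$ outside the past of $q$. A non-empty $s$ would satisfy $s\nvDash Y\,|\,\mathrm{do}(Z\cup(X\setminus s))$, which is a contradiction. Hence $q\in\bar{\mathcal F}_s(X)$. □

We call these *NSS behaviours*, and write their marginals on closed sets as $P(a_C|x_C)$.

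## 4 Space-time as a partial order

### 4.1 An order-theoretic property of space-times: crowns

**Definition 4.1 (Crown).** A *crown* consists of points $p_1,p_2,p_3,q_1,q_2,q_3\in\mathcal T$ such that $p_i\preceq q_j$ if and only if $i\ne j$.

This is the six-element crown of order theory [24].

**Operational motivation for the definition.** An observer at $q_i$ can compare the data from the two other points $p_j$ without having entered the future of $p_i$. Thus none of the three events may jam the other two.

**Definition 4.2 (Two-sided embedding).** An embedding is *two-sided* if for each closed $C$ there are at most two sets $D\lessdot C$.

**Lemma 4.3.**

1. *Every embedding in 1+1-Minkowski space-time is two-sided.*
2. *For a non-degenerate conical embedding, $D\lessdot C$ implies $|C\setminus D|=1$. If $\mathcal T$ has no crown, such an embedding is two-sided.*

The first assertion of part 2 says that the closed sets form a convex geometry [25]. The proofs for this section are in Appendix A.1.

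### 4.2 Crowns in physical space-times

**Lemma 4.4.** *Every globally hyperbolic space-time with $d>1$ contains a crown whose six points have a non-empty joint future.*

**Lemma 4.5 (Three worldlines).** *Suppose that a globally hyperbolic space-time contains such a crown. For every $m$, the events $(i,j)$ with $1\le i\le3$ and $1\le j\le m$ have a non-degenerate conical embedding, with non-empty joint future, whose closed sets are exactly*
$$\{(i,j):j\le m_i\},\qquad 0\le m_1,m_2,m_3\le m.\tag{1}$$

We refer to $i$ as the *worldline* and to $j$ as the *round*. For these closed sets, Lemma 3.2 gives the time-ordered no-signalling conditions (see, e.g., [16]) for three parties.

## 5 Characterization of NSS in crown-free space-times

### 5.1 Completing partial behaviours

**Theorem 5.1 (Completion).** *Consider a two-sided embedding. For each closed $C$, let $G_C(a_C|x_C)\ge0$. Suppose that $G_\emptyset\le1$ and*
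$$\sum_{a_{C\setminus D}}G_C(a_C|x_C)\le G_D(a_D|x_D)\qquad\text{whenever }D\lessdot C.\tag{2}$$
*Then there is an NSS behaviour $P\ge G_E$.*

The proof iterates the coupling used in [10, Claim 1]. It is given in Appendix A.2.

For a table $G(a|x)\ge0$, define recursively over the closed sets
$$M_E=G,\qquad M_D(a_D|x_D)=\max_{C:\,D\lessdot C}\ \max_{x_{C\setminus D}}\ \sum_{a_{C\setminus D}}M_C(a_C|x_C),\qquad \|G\|=M_\emptyset.\tag{3}$$
For weights $c(a,x)\ge0$, write $\langle c,G\rangle=\sum_{a,x}c(a,x)G(a|x)$. Let $\omega(c)$ be the maximum of $\langle c,P\rangle$ over NSS behaviours.

**Corollary 5.2.** *For a two-sided embedding, $G\le P$ for some NSS behaviour $P$ if and only if $\|G\|\le1$. Consequently,*
$$\omega(c)=\max_{G\ge0,\ G\ne0}\frac{\langle c,G\rangle}{\|G\|}.\tag{4}$$

**Proof:** For an NSS behaviour, the functions $M_C$ are its marginals, so $\|P\|=1$. Necessity follows by monotonicity. For sufficiency, apply Theorem 5.1 to the family $(M_C)$. Homogeneity then gives (4). □

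### 5.2 A connection between crowns, robustness and causal loops

NSS consists of exact equalities, whereas an experiment can only bound the amount of signalling. This leads to two measures of violation. Below, distance means total variation distance.

**Definition 5.3.** The *signalling strength* $\sigma(P)$ is the largest distance between $P(a_{E_q}|x)$ and $P(a_{E_q}|x')$, where $q\in\mathcal T$ and $x,x'$ differ at most at one event, which lies outside $E_q$. The *distance from NSS*, $\delta(P)$, is the least $\delta$ such that some NSS behaviour is within distance $\delta$ of $P$ for every $x$.

We also consider hypothetical environments which feed outcomes back into settings, possibly in a loop.

**Definition 5.4.** A conditional distribution $W(x|a)$ is a *consistent feedback* if $\sum_{a,x}W(x|a)P(a|x)=1$ for every NSS behaviour $P$. A *wiring* is a deterministic feedback which queries the events one at a time. It chooses the next event and its setting from the outcomes already obtained, in such a way that the set of queried events is always closed.

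**Theorem 5.5.** *For a partially ordered set $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ contains no crown.*
2. *Every non-degenerate conical embedding in $\mathcal T$ admits a constant $K$ such that $\delta(P)\le K\sigma(P)$ for all alphabets and all behaviours.*
3. *For every non-degenerate conical embedding in $\mathcal T$ and all alphabets, every consistent feedback is a mixture of wirings.*

*Quantitatively, $\delta(P)\le2n^3\sigma(P)$ for every two-sided embedding. In contrast, on the points $p_1,p_2,p_3$ of a crown there is, for each $\ell\ge1$, a behaviour with settings and outcomes of $O(\ell)$ bits such that*
$$\sigma(P)\le2^{1-\ell},\qquad\delta(P)\ge\tfrac13-2^{-\ell}.\tag{5}$$

**Proof:** See Appendix A.2. □

By (5), three devices at fixed locations in 3+1 dimensions can be far from every NSS behaviour, although they transmit only an exponentially weak superluminal signal. With polynomially many events, this cannot happen in 1+1-Minkowski space-time.

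Statement 3 concerns loops in the environment of the devices. It is therefore distinct from the result of [4], which concerns loops in their causal model.

## 6 Correspondence between space-time geometry and computational power

### 6.1 Bell tests as proof systems

A *Bell test* consists of embedded events with a non-empty joint future, together with a verdict $V(a,x)\in\{0,1\}$. The settings are independent and uniform. The *value* of the test is the largest acceptance probability attained by an NSS behaviour.

**Definition 6.1.** A language $L$ belongs to $\mathrm{NSS}(\mathcal T)$ if a polynomial-time algorithm maps each word $w$ to a Bell test whose value is at least $2/3$ for $w\in L$ and at most $1/3$ for $w\notin L$. The test is specified by its alphabets, a circuit for $V$ and a circuit recognizing the closed sets. These must be the closed sets of some embedding in $\mathcal T$ with non-empty joint future.

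**Theorem 6.2.**

1. *If $\mathcal T$ is 1+1-Minkowski space-time, then $\mathrm{NSS}(\mathcal T)=\mathrm{PSPACE}$.*
2. *If $\mathcal T$ is globally hyperbolic with $d>1$, then $\mathrm{NSS}(\mathcal T)=\mathrm{EXP}$.*

This rests on the following two results, proved in Appendix A.3.

**Theorem 6.3 (Upper bound).** *Consider a two-sided embedding of $n$ events and rational weights $c\ge0$. Suppose that each pair $(a,x)$ and each weight has at most $b$ bits, and that weights and closed sets can be computed in space $\mathrm{poly}(n,b)$. For $0<\varepsilon<1$, one can compute $\omega(c)$ up to an error $\varepsilon(1+\omega(c))$ in space $\mathrm{poly}(n,b,1/\varepsilon)$.*

**Theorem 6.4 (Lower bound).** *For every $L\in\mathrm{EXP}$ and every polynomial $s$, there are polynomial-time constructible Bell tests with the closed sets (1), whose value is $1$ for $w\in L$ and at most $2^{-s(|w|)}$ for $w\notin L$.*

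We briefly sketch the proof of the lower bound. An interrogator with unlimited computing power could locate an error in an exponentially long computation by binary search. If the questions are secret-shared among the worldlines, the pairs $\{1,2\}$ and $\{1,3\}$ each see only uniformly random settings. We make the verdict a conjunction of one check on each of these pairs. By NSS, devices that pass with random settings must then also pass against the interrogator, who never has to be implemented. The constraint on the third pair $\{2,3\}$ prevents the devices from anticipating the interrogator's final challenge.

**Proof of Theorem 6.2:** Lemma 4.3 and Theorem 6.3 give the upper bound in part 1. For events on one time-like curve, NSS behaviours are the strategies of a single interactive prover. Every language in PSPACE has a public-coin interactive proof [17], which gives the lower bound.

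In part 2, Lemmas 4.4 and 4.5 and Theorem 6.4 give the lower bound. The upper bound holds because the value is the optimum of a linear program of exponential size. □

### 6.2 Generalizing the correspondence

The same proof, using part 2 of Lemma 4.3, gives an exact criterion.

**Corollary 6.5.** *Let $\mathcal T$ be a globally hyperbolic space-time in which any two points have a common future. Admit only non-degenerate conical embeddings in Definition 6.1. The resulting class is EXP if $\mathcal T$ contains a crown, and PSPACE otherwise.*

For example, three equally spaced simultaneous points on the flat cylinder $\mathbb R\times S^1$ belong to a crown. Thus topology can play the role of a second spatial dimension.

Correlated or adaptive settings do not enlarge these classes. For such a verifier, the acceptance probability is $\langle c,P\rangle$, where $c(a,x)$ is the fraction of its random strings for which it asks $x$ and accepts when it receives the answers $a$. These weights are computable in polynomial space, so both upper bounds apply. Since two worldlines are two-sided, we also obtain the following.

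**Corollary 6.6.** *Consider interactive proofs with polynomially many rounds, in which honest and dishonest provers are restricted only by the time-ordered no-signalling conditions. Two provers capture exactly PSPACE, even with an adaptive verifier. Three provers capture exactly EXP, even with independent uniform questions, perfect completeness and exponentially small soundness error.*

**Remark 6.7.** The protocol of [11] for EXP has classical honest provers and correlated questions. It can be run on simultaneous events on a circle in Minkowski space-time with $d>1$, where every subset is closed. It would also be sound on a line if all the standard no-signalling conditions were imposed there. The drop to PSPACE for $d=1$ is therefore due to jamming, which [1] describes through clustered affects relations.

## 7 Conclusions

We have determined the power of Bell tests under NSS in 1+1-Minkowski space-time and in all globally hyperbolic space-times with $d>1$. The relevant property of the light cone order is the presence of a crown. For non-degenerate conical embeddings, the same property decides whether NSS is robust and whether all consistent feedback is acyclic. None of these differences relies on a light-like alignment of events.

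### 7.1 Open questions

**Theories of information processing.** The honest devices in Theorem 6.4 are general no-signalling boxes. We do not know whether classical or quantum honest devices on three worldlines suffice, or how many rounds are necessary.

**Space-time structure.** Our events have fixed point locations. It remains to find the corresponding criterion for events that occupy regions, or whose locations depend on earlier outcomes.

## A Proofs of results

### A.1 Proofs for Section 4

**Proof of Lemma 4.3:** (1) In light cone coordinates, $E_q=\{e:u_e\le u_q,\ v_e\le v_q\}$, and every closed set has this form. Let $u^*,v^*$ be the largest coordinates occurring in a non-empty closed set $C$. If $C\not\subseteq E_q$, then $u_q<u^*$ or $v_q<v^*$. Hence every proper closed subset of $C$ lies in $C\cap\{u<u^*\}$ or in $C\cap\{v<v^*\}$. Both are proper closed subsets.

(2) A minimal subset of $C$ with joint future $\bar{\mathcal F}_s(C)$ equals its own span. By conicality and non-degeneracy there is only one such subset, which we call $L$. Let $D\lessdot C$.

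Suppose first that $\bar{\mathcal F}_s(D)=\bar{\mathcal F}_s(C)$. Then every $E_q$ containing $D$ contains $C$, which forces $D=\emptyset$. All events of $C$ then lie at a least element of $\mathcal T$, so $|C|=1$.

Otherwise $D$ misses some $e\in L$. By uniqueness of $L$, there is a point $q\in\bar{\mathcal F}_s(C\setminus\{e\})$ with $O(e)\not\preceq q$. Thus $C\setminus\{e\}=C\cap E_q$ is closed, and it equals $D$ by maximality.

Finally, three different sets $D\lessdot C$ would give three events $e$ and three points $q$ forming a crown. □

We use the following facts about globally hyperbolic space-times [26]. They are strongly causal, the relation $\preceq$ is closed, and the chronological relation $\ll$ is open. Moreover, each of $p\ll q\preceq z$ and $p\preceq q\ll z$ implies $p\ll z$.

**Proof of Lemma 4.4:** Choose a coordinate ball in which the light cones lie between the Minkowski cones of speeds $0.9$ and $1.1$. By strong causality, there is a neighbourhood of its centre such that causal curves with endpoints in this neighbourhood stay in the ball.

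Let $\vec n_1,\vec n_2,\vec n_3$ be spatial unit vectors at mutual angles of $120^\circ$. For small $\eta>0$, set
$$p_i=\eta(0,\vec n_i),\qquad q_i=\eta(\tfrac32,-\vec n_i),\qquad z=\eta(3,\vec0).$$
The straight segments from $p_j$ to $q_i$ for $j\ne i$, and from $q_i$ to $z$, have speed $2/3$ and are time-like. A curve from $p_i$ to $q_i$ within the ball needs average speed at least $4/3$, so $p_i\not\preceq q_i$. □

**Proof of Lemma 4.5:** Let $z$ lie in the joint future of the crown. Move first $z$ and then the $q_i$ slightly into their chronological futures. We may then assume $p_j\ll q_i\ll z$ for $j\ne i$, while still $p_i\not\preceq q_i$.

Choose $p_i=O(i,1)\ll\dots\ll O(i,m)$ in the chronological past of both points $q_j$ with $j\ne i$. None of these locations precedes $q_i$. The embedding is therefore non-degenerate, and by transitivity every $E_q$ has the form (1).

The set $E_{q_i}$ omits exactly worldline $i$. For $1\le j<m$, follow a time-like curve from $q_i$ to $z$, and let $q$ be its first point with $O(i,j)\preceq q$. If $O(i,j+1)\preceq q$, then $O(i,j)\ll q$, and by openness $q$ would not be the first. Hence $E_q$ omits exactly the events of worldline $i$ after round $j$. Intersections of these sets give all of (1).

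It also follows that two sets of events have the same joint future exactly when they have the same last event, if any, on each worldline. These last events form the span, which proves conicality. □

### A.2 Proofs for Section 5

**Proof of Theorem 5.1:** By induction on $|C|$, we construct $P_C(a_C|x_C)\ge G_C$ whose marginal on each closed $D\subseteq C$ is $P_D$. Start with $P_\emptyset=1$. At each step it suffices to check the marginals for $D\lessdot C$. For such $D$, the residual
$$R_D=P_D-\sum_{a_{C\setminus D}}G_C$$
is a non-negative function of $(a_D,x_C)$, by (2). Write $U_B$ for the uniform distribution of $a_B$.

If there is only one $D\lessdot C$, set $P_C=G_C+R_D\,U_{C\setminus D}$.

If there are two, $D_1$ and $D_2$, then $B=D_1\cap D_2$ is closed. By induction, both residuals have the same marginal $R=P_B-\sum_{a_{C\setminus B}}G_C$ on $a_B$. Set
$$P_C=G_C+\frac{R_{D_1}R_{D_2}}{R}\,U_{C\setminus(D_1\cup D_2)}.$$
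Where $R=0$, both residuals vanish and we take the fraction to be zero. Summing the second term over $a_{C\setminus D_i}$ gives $R_{D_i}$, as required. Finally, take $P=P_E$. □

**Proof of Theorem 5.5:**

**The bound $\delta\le2n^3\sigma$, and 1 ⇒ 2.** Assume that the embedding is two-sided, which follows from statement 1 by Lemma 4.3. Each non-empty closed $C$ is the smallest closed set containing at most two suitable events, namely one from each $C\setminus D$ with $D\lessdot C$. There are therefore at most $n(n+1)\le2n^2$ pairs $D\lessdot C$.

Fix reference settings $x^0$, and put $Q_C(a_C|x_C)=P(a_C|x_C,x^0_{E\setminus C})$. For $D\lessdot C$, define
$$S_{D,C}=\sum_{a_{C\setminus D}}Q_C,\qquad \theta_{D,C}=\min\{1,\,Q_D/S_{D,C}\},$$
with $\theta_{D,C}=1$ where $S_{D,C}=0$. Let $\Theta_C$ be the product of $\theta_{D',C'}$ over all $D'\lessdot C'\subseteq C$, and set $G_C=\Theta_CQ_C$.

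We have $\Theta_C\le\Theta_D\theta_{D,C}$, and the right-hand side does not depend on $a_{C\setminus D}$. Hence
$$\sum_{a_{C\setminus D}}G_C\le\Theta_D\,\theta_{D,C}\,S_{D,C}\le G_D.$$
Theorem 5.1 now gives an NSS behaviour $P'\ge\Theta_EP$.

Changing one setting outside a closed set $D$ moves the marginal on $D$ by at most $\sigma$. For every $x$, the marginal $P(a_D|x)$ is thus within $|E\setminus C|\sigma$ of $S_{D,C}$, which is within $|C\setminus D|\sigma$ of $Q_D$. Therefore
$$\sum_aP(a|x)(1-\theta_{D,C})\le|E\setminus C|\,\sigma+\sum_{a_D}(S_{D,C}-Q_D)^+\le n\sigma.$$
The distance between $P$ and $P'$ at $x$ is at most $\sum_aP(a|x)(1-\Theta_E)$. Since $1-\Theta_E\le\sum_{D\lessdot C}(1-\theta_{D,C})$, this is at most $2n^3\sigma$.

**1 ⇒ 3.** By Lemma 4.3, each step in (3) adds one event. The recursion therefore computes $\|G\|=\max_{W'}\langle W',G\rangle$, where $W'$ ranges over wirings.

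If $W$ is consistent, Corollary 5.2 gives $\langle W,G\rangle\le\|G\|$ for all $G\ge0$. Apply the minimax theorem, with $G$ ranging over the tables of total sum one. It yields a mixture $\bar W$ of wirings with $W\le\bar W$ entrywise. Both are conditional distributions, so $W=\bar W$.

For the converses, place three events at the points $p_i$ of a crown. This embedding is non-degenerate, and all subsets are closed. It is conical because different subsets have different joint futures.

**3 ⇒ 1.** We use the loop of Araújo, Feix, Baumeler and Wolf [15], with binary variables:
$$x_1=\neg a_2\wedge a_3,\qquad x_2=\neg a_3\wedge a_1,\qquad x_3=\neg a_1\wedge a_2.$$
With $*$ denoting a summed outcome, its total weight is
$$P(000|000)+P(111|000)+P({*}01|100)+P(1{*}0|010)+P(01{*}|001).$$
By NSS, all settings can be replaced by $000$, and the sum is then $1$. So this feedback is consistent. Being deterministic, it could be a mixture of wirings only if it were a wiring. But a wiring has a constant first setting, and none of these settings is constant.

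**The example (5), and 2 ⇒ 1.** The settings lie in $\mathbb F_2^\ell$. Outcome $i$ is a pair $(\lambda_i,f_i)$, where $\lambda_i\in\mathbb F_2^\ell$ and $f_i:(\mathbb F_2^\ell)^3\to\mathbb F_2$ is affine.

For $\lambda\in\mathbb F_2^\ell$, let $x^{k,\lambda}$ be the triple obtained from $x$ by adjusting its $k$-th entry so that the entries sum to $\lambda$. It does not depend on $x_k$. For $\{i,j,k\}=\{1,2,3\}$, define the event
$$B_k:\qquad\lambda_i=\lambda_j\quad\text{and}\quad f_i(x^{k,\lambda_i})\ne f_j(x^{k,\lambda_i}).$$

The behaviour $P$ chooses $\lambda$ uniformly and sets every $\lambda_i=\lambda$. If $\lambda\ne x_1+x_2+x_3$, it chooses $(f_1,f_2,f_3)$ uniformly subject to $B_1,B_2,B_3$. Otherwise it outputs zero functions.

In the first case, the three points $x^{k,\lambda}$ are distinct. Given $f_i$ and $f_j$, the conditions $B_i$ and $B_j$ prescribe $f_k$ at two distinct points, so exactly one quarter of all $f_k$ satisfy them. Thus $(f_i,f_j)$ is uniform subject to $B_k$ alone. Changing $x_k$ therefore changes its conditional distribution for at most two values of $\lambda$. This gives $\sigma(P)\le2^{1-\ell}$. Moreover, each $B_k$ has probability at least $1-2^{-\ell}$.

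Now let $P'$ satisfy NSS. Put $\xi_i=(-1)^{f_i(x)}$ if $\lambda_i=x_1+x_2+x_3$, and $\xi_i=0$ otherwise. Fix the settings and outcomes of $i$ and $j$. Exactly one $x_k$ gives $\xi_i\ne0$, and it gives $\xi_i\xi_j=-1$ precisely when $B_k$ holds. Since the distribution of these outcomes does not depend on $x_k$,
$$\sum_xP'(\xi_i\ne0|x)=4^\ell,\qquad\sum_xP'(\xi_i\xi_j=-1|x)=4^\ell\,\Pr\nolimits_{P'}(B_k),$$
where the last probability refers to uniform settings.

Among three numbers in $\{-1,0,1\}$, the number of pairs with product $-1$ is at most $2/3$ times the number of non-zero entries. Hence $\sum_k\Pr_{P'}(B_k)\le2$. Some $B_k$ thus has probability at most $2/3$ under $P'$, which proves (5). □

### A.3 Proofs for Section 6

#### Proof of Theorem 6.3

We smooth the maxima in (3), as is usual for parallel packing algorithms [23], and use an update in the spirit of iterative scaling [22]. It suffices to achieve an error $O(\varepsilon)(1+\omega)$, where $\omega=\omega(c)$. Adding $\varepsilon2^{-b}$ to every weight changes $\omega$ by at most $\varepsilon$, so we assume that this has been done. Write $i$ for a pair $(a,x)$.

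**Step 1: Smoothing.** Let $m=\lceil n(n+b)/\varepsilon\rceil$. In (3), replace each joint maximum over $(C,x_{C\setminus D})$ by the $\ell_m$-norm of its terms, and call the result $N(G)$. Each maximum has at most $2^{n+b}$ terms, and at most $n$ maxima are nested. Hence
$$\max_iG_i\le\|G\|\le N(G)\le e^\varepsilon\|G\|.\tag{6}$$
The function $N$ is increasing, convex and homogeneous of degree one. For strictly positive $G$, it is differentiable with positive partial derivatives. Convexity and homogeneity give
$$\langle\nabla N(G),G'\rangle\le N(G')\qquad(G'\ge0).\tag{7}$$

Moreover, $N(G)^m$ is *concave* as a function of the variables $G_i^m$. To see this, replace every intermediate quantity in the recursion by its $m$-th power. An $\ell_m$-norm becomes a sum, and a sum becomes the map $(z_j)\mapsto(\sum_jz_j^{1/m})^m$. Both operations are increasing and concave, so their compositions are too.

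Set $\pi_i=G_i\,\partial_iN(G)/N(G)$. These numbers sum to one by homogeneity. The tangent inequality for the concave function reads
$$N(G')^m\le N(G)^m\sum_i\pi_i\,(G'_i/G_i)^m.\tag{8}$$

**Step 2: Iteration.** Start from the table $\mathbf 1$ whose entries are all one. Given $G$, define
$$v=\frac{\langle c,G\rangle}{N(G)},\qquad\nu_i=\frac{c_iG_i}{\langle c,G\rangle}.$$
Let the next table $G^+$ be a rounding of $G_i(\nu_i/\pi_i)^{1/m}$ that satisfies
$$e^{-\varepsilon}\,\nu_i/\pi_i\le(G_i^+/G_i)^m\le\nu_i/\pi_i.$$
By (4) and (6), we always have $v\le\omega$. By (8), $N(G^+)\le N(G)$. All entries of all iterates are therefore at most $N(\mathbf 1)\le e^{b+1}$.

Let $P^*$ be an optimal NSS behaviour and put $\nu_i^*=c_iP_i^*/\omega$. The potential $\Phi(G)=\sum_i\nu_i^*\ln G_i$ starts at zero and never exceeds $b+1$. By (6), (7) and $\|P^*\|=1$,
$$\sum_i\nu_i^*\frac{\pi_i}{\nu_i}=\frac v\omega\,\langle\nabla N(G),P^*\rangle\le e^\varepsilon\frac v\omega.$$
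Jensen's inequality now gives
$$m\big(\Phi(G^+)-\Phi(G)\big)\ge\ln(\omega/v)-2\varepsilon.$$
Among the first $\lceil m(b+1)/\varepsilon\rceil$ iterates, one must therefore have $v\ge e^{-3\varepsilon}\omega$. We output the largest $v$ encountered.

**Step 3: Space.** By (7), $\partial_iN\le N(\mathbf 1)$. Hence $\nu_i/\pi_i=c_i/(v\,\partial_iN)\ge2^{-\mathrm{poly}}$, and all iterates have entries between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

The value $N(G)$ and, by the chain rule, each derivative $\partial_iN(G)$ are computed by a recursion of depth $O(n)$. It uses sums of exponentially many positive terms, together with products, quotients, powers of order at most $m$ and $m$-th roots. There are no subtractions, and each layer amplifies relative errors by a factor $O(m)$ at most. Polynomially many digits therefore suffice to produce an admissible $G^+$ from the rounded table $G$, by a fixed deterministic procedure.

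No table is stored. Each entry is recomputed when needed, and sums are accumulated term by term. The complete recursion has polynomial depth and uses polynomial space at each level. □

#### Proof of Theorem 6.4

The construction draws on arithmetization [17, 18], the binary search of refereed games [19], the hiding of queries by secret sharing [20], and the verification of products of shared values [21].

**Step 1: A chain of polynomials.** Regard a one-tape machine for $L$ as a cellular automaton with alphabet $\Sigma$ and local rule $R:\Sigma^3\to\Sigma$. For a suitable $\ell$, polynomial in $|w|$, it runs on a ring of $2^\ell$ cells and starts with $O(|w|+1)$ non-blank cells. At time $2^\ell$, cell $0$ holds an accepting symbol if and only if $w\in L$. Take $\ell+1$ to be a power of two, and put
$$T=2^\ell(\ell+1)=2^k,\qquad\Delta=2(3|\Sigma|\ell^2+\ell).$$

Let $\mathbb F$ be a field of characteristic two with $|\mathbb F|\ge100\,T\Delta$, whose elements have polynomially many bits. Identify $\Sigma$ with a subset of $\mathbb F$, with blank symbol $0$ and accepting symbol $1$. Extend $R$ to a polynomial of degree at most $3|\Sigma|$. On $\{0,1\}^\ell$, the polynomial maps
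$$z^+_j=z_j+\prod_{i<j}z_i,\qquad z^-_j=z_j+\prod_{i<j}(1+z_i)$$
give the two neighbours of a cell.

Let $f_0:\mathbb F^\ell\to\mathbb F$ be the multilinear extension of the initial configuration. It is computable in polynomial time, by summing over the non-blank cells. For $0\le t<T$ and $j=t\bmod(\ell+1)$, define
$$f_{t+1}(z)=\begin{cases}R\big(f_t(z^-),f_t(z),f_t(z^+)\big),&j=0,\\(1-z_j)\,f_t(z|_{z_j=0})+z_j\,f_t(z|_{z_j=1}),&j\ge1.\end{cases}$$
By induction, $f_{i(\ell+1)}$ is the multilinear extension of the configuration at time $i$, and every $f_t$ has total degree at most $\Delta/2$. In particular, $w\in L$ if and only if $f_T(0)=1$.

Each value $f_{t+1}(z)$ is determined by $f_t$ at three points at most. Let $\gamma_{t,z}:\mathbb F\to\mathbb F^\ell$ be the interpolating curve of degree at most two that passes through these points at fixed parameter values. Then $h_{t,z}=f_t\circ\gamma_{t,z}$ has degree at most $\Delta$, and
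$$f_{t+1}(z)=\varphi_{t,z}(h_{t,z}),\tag{9}$$
where $\varphi_{t,z}$ evaluates a polynomial at those parameter values and applies the rule above. Both $\gamma$ and $\varphi$ are computable in polynomial time.

**Step 2: Dialogues.** A *dialogue* has $k+2$ rounds.

- In each round $j\le k$, the question is a pair $(t_j,z^{(j)})\in\{0,\dots,T-1\}\times\mathbb F^\ell$, and the answer is an element $v_j\in\mathbb F$.
- In round $k+1$, the question is another such pair $(t,z)$, and the answer is a univariate polynomial $h$ of degree at most $\Delta$.
- In round $k+2$, the question is an element $\rho\in\mathbb F$, and there is no answer.

Questions and answers are bit strings of fixed lengths, and every string of the right length is admissible.

The *claims* of a dialogue are the triples $(t_j,z^{(j)},v_j)$, the triple $(T,0,1)$, and all triples $(0,y,f_0(y))$. A claim $(t',y,v)$ is *true* if $f_{t'}(y)=v$. The dialogue is *coherent* if both of the following hold:

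- every claim of the form $(t+1,z,v)$ has $v=\varphi_{t,z}(h)$;
- every claim of the form $(t,\gamma_{t,z}(\rho),v)$ has $v=h(\rho)$.

If $w\in L$, the truthful answers $v_j=f_{t_j}(z^{(j)})$ and $h=h_{t,z}$ are coherent for all questions.

Coherence is decidable in polynomial time. Take a NAND circuit for it, and introduce a variable $\xi\in\mathbb F$ for each gate. Impose $\alpha\beta=1+\xi$ for a gate with inputs $\alpha,\beta$, and additionally $\xi\cdot1=1$ for the output gate. We obtain polynomially many equations
$$\alpha_\mu\beta_\mu=\kappa_\mu\qquad(\mu=1,\dots,J),\tag{10}$$
where $\alpha_\mu,\beta_\mu,\kappa_\mu$ are affine in the gate variables and the bits of the dialogue. They are solvable exactly when the dialogue is coherent.

A *certificate* consists of values for the gate variables and elements $u_\mu,u'_\mu,g_\mu,g'_\mu\in\mathbb F$. For $r\in\mathbb F\setminus\{0\}$, define
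$$S(r)=\big(\alpha_\mu+ru_\mu,\ \ \beta_\mu+ru'_\mu,\ \ \kappa_\mu+rg_\mu+r^2g'_\mu\big)_{\mu\le J}.$$
Let $\Gamma\subseteq\mathbb F^{3J}$ consist of the vectors in which every triple has the form $(A,B,AB)$.

**Step 3: The test.** *Shares* of a string are strings whose bitwise sum is that string. The test has $k+3$ rounds.

- In rounds $j\le k$, the three settings are read as shares of the question, and the three outcomes as shares of the answer.
- In round $k+1$ the same applies, but only worldlines 2 and 3 take part.
- In round $k+2$, the three settings are shares of $\rho$, and the three outcomes are shares of a certificate.
- In round $k+3$, only worldline 1 takes part. Its setting is $r\in\mathbb F\setminus\{0\}$, and its outcome is a pair $s_2,s_3\in\mathbb F^{3J}$.

Events that do not take part have trivial alphabets. All settings are independent and uniform.

Since $\mathbb F$ has characteristic two, $S(r)$ is affine in the shares. Thus
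$$S(r)=S_1(r)+S_2(r)+S_3(r),$$
where $S_i(r)$ is computed from $r$ and the first $k+2$ rounds of worldline $i$ alone. We assign the constant terms to $S_1$. The verdict accepts if both of the following hold:
$$\text{(T2)}\quad s_2=S_2(r)\ \text{ and }\ S_1(r)+s_2+s_3\in\Gamma,\qquad\qquad\text{(T3)}\quad s_3=S_3(r).$$
Condition (T2) involves only worldlines 1 and 2, and (T3) only worldlines 1 and 3.

**Step 4: Completeness.** Let $w\in L$. In each of the first $k+1$ rounds, the devices output fresh uniform shares of the truthful answer. In round $k+2$ they output fresh uniform shares of a certificate. It has the correct gate values, independent uniform $u_\mu,u'_\mu$, and
$$g_\mu=\alpha_\mu u'_\mu+\beta_\mu u_\mu,\qquad g'_\mu=u_\mu u'_\mu.$$
Finally, they output $s_i=S_i(r)$ for $i=2,3$. By (10) we have $S(r)\in\Gamma$, so the test always accepts.

We must check NSS. By the intersection property, it suffices to truncate one worldline at a time. The first $k+1$ rounds are a product of boxes. In each of them, discarding one share leaves the other shares uniform, whatever the settings.

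Consider worldline 1. Discarding its last outcome removes the dependence on $r$. Discarding its certificate share as well leaves the other two certificate shares uniform and independent of all earlier data. Truncating further removes the dependence on the corresponding settings, by the product structure.

Now discard the certificate share of worldline 3. Fix all settings and all outcomes of the first $k+1$ rounds. The two remaining certificate shares are uniform and independent of $(u_\mu,u'_\mu)_\mu$. Since $r\ne0$, the vector $S(r)$ is uniform on $\Gamma$ and independent of these two shares. Moreover,
$$(s_2,s_3)=\big(S_2(r),\ S(r)-S_1(r)-S_2(r)\big).$$
The remaining outcomes of the last two rounds can therefore be sampled from the data of worldlines 1 and 2 and fresh randomness. The product structure again deals with any further truncation of worldline 3. The argument for worldline 2 is symmetric, so the behaviour satisfies NSS.

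**Step 5: Soundness.** Let $w\notin L$, and let $P$ be an NSS behaviour that is accepted with probability $\omega$. The first $j$ rounds form a closed set for each $j$, so $P$ can be sampled round by round. We may therefore consider hypothetical runs in which the settings depend on the outcomes of earlier rounds. We need the following observation.

> **(∗)** Fix the settings on two worldlines, and let each setting on the third be a function of the outcomes of earlier rounds. Then the outcomes on the two worldlines have the marginal distribution that $P$ assigns to their settings.

To prove it, fix the outcomes on the two worldlines. Let $C_j$ consist of these worldlines and the first $j$ events of the third. The settings $x_{C_j}$ do not depend on the $j$-th outcome of the third worldline. Summing $P(a_{C_j}|x_{C_j})$ over that outcome thus gives $P(a_{C_{j-1}}|x_{C_{j-1}})$. Descending from the last round proves (∗).

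*The interrogator.* Choose independent uniform $\rho_0,\dots,\rho_{T-1}\in\mathbb F$, and define
$$y_T=0,\qquad y_t=\gamma_{t,y_{t+1}}(\rho_t).$$
Initially there is a true claim at $(0,y_0)$ and a false claim at $(T,y_T)$. In each of the first $k$ rounds, the interrogator asks $(t,y_t)$ for the midpoint $t$ of its current interval, starting from $[0,T]$. It keeps the upper half if the answer is true, and the lower half otherwise.

This ends at an index $\tau$ with a true claim at $(\tau,y_\tau)$ and a false claim at $(\tau+1,y_{\tau+1})$. The interrogator then asks $(\tau,y_{\tau+1})$ in round $k+1$, and $\rho_\tau$ in round $k+2$. Every question is submitted as fresh uniform shares, and $r$ is uniform.

*The checks are still passed.* This run can be generated by drawing all settings of worldlines 1 and 2 in advance, independently and uniformly, and letting worldline 3 supply the missing shares. By (∗), condition (T2) has the same probability as in the actual test, which is at least $\omega$. Exchanging 2 and 3 gives the same for (T3). Together they imply $S(r)\in\Gamma$. In the interrogator's run we thus have
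$$\Pr[S(r)\in\Gamma]\ge2\omega-1.\tag{11}$$

*The dialogue is rarely coherent.* Let $B_t$ be the event that $h\ne h_{t,y_{t+1}}$ but $h(\rho_t)=h_{t,y_{t+1}}(\rho_t)$. Coherence implies $B_\tau$. Indeed, the false claim and (9) give the inequality, and the true claim gives the equality.

Fix $t$. Consider the modified run that asks $(t,y_{t+1})$ in round $k+1$ regardless of $\tau$, and then stops. The event $\{\tau=t\}\cap B_t$ has the same probability in the original and the modified run.

Generate the modified run by drawing the settings of worldlines 2 and 3 in advance. They are uniform in the first $k$ rounds, and are uniform shares of $(t,y_{t+1})$ in round $k+1$. Worldline 1 supplies the missing shares. The polynomial $h$ is determined by the outcomes on worldlines 2 and 3. By (∗), its distribution given $\rho_0,\dots,\rho_{T-1}$ depends only on $y_{t+1}$, which is a function of $\rho_{t+1},\dots,\rho_{T-1}$.

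Hence $\rho_t$ is independent of $(y_{t+1},h)$ in the modified run. Two different polynomials of degree at most $\Delta$ agree at no more than $\Delta$ points, so $B_t$ has probability at most $\Delta/|\mathbb F|$ in that run. Summing over $t$, we find for the original run
$$\Pr[\text{coherent}]\le T\Delta/|\mathbb F|\le1/100.\tag{12}$$

*Incoherence is detected.* If the dialogue is not coherent, the certificate violates some equation in (10). The condition $S(r)\in\Gamma$ then requires $r$ to be a root of a polynomial of degree at most two with non-zero constant term. The first $k+2$ rounds form a closed set, so their data are independent of $r$. Incoherence together with $S(r)\in\Gamma$ therefore has probability at most $2/(|\mathbb F|-1)\le2/99$.

Combining this with (11) and (12) gives $2\omega-1\le1/100+2/99$. Hence $\omega<0.55$.

**Step 6: Repetition.** Run the test $2s(|w|)$ times in succession along the same worldlines, and accept only if all runs accept. For $w\in L$, independent copies of the honest behaviour satisfy NSS and always pass.

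For $w\notin L$, condition on the data of the completed runs, which form a closed set $D$. If $C$ is obtained from $D$ by adding initial segments of the next run, the conditional marginal is $P(a_C|x_C)/P(a_D|x_D)$. The next run is therefore again governed by an NSS behaviour, with fresh uniform settings. The total acceptance probability is at most $0.55^{2s(|w|)}\le2^{-s(|w|)}$. □
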